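# Kernel Search over Unknown Systems of Linear Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Process (GP) priors can be built to satisfy a given system of linear differential equations exactly. Besginow and Lange-Hegermann suggested searching over such priors when the system is unknown. We prove that such a search can be statistically optimal. Let $f$ have $s\ge d$ Sobolev derivatives on a domain in $\mathbb R^d$, and let $\delta$ be the differential type of the system of all linear differential equations with polynomial coefficients that $f$ satisfies. A single penalized marginal likelihood search, given neither the equations nor $\delta$ nor $s$, estimates $f$ from $n$ noisy values with mean squared error $O(n^{-2s/(2s+\delta)})$ for $\delta\ge1$ and $O(\log n/n)$ for $\delta=0$. Neither rate can be improved in general. We assume no controllability, well-posedness, identifiability or bound on the coefficients. When the candidate systems have bounded complexity and include a complete description of $f$, the search also recovers all equations of $f$. Without a complexity bound, no method can even determine $\delta$.

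## 1 Introduction

The LODE-GPs of Besginow and Lange-Hegermann [1] have realizations dense in the solutions of any linear system of Ordinary Differential Equations (ODEs) with constant coefficients. Their experiments fit physical parameters by maximizing the marginal likelihood. Their conclusion proposes a larger use: combine such priors with kernel search [2], and let the data reveal dynamics that nobody has specified. This raises two questions. Does a search over equations retain the benefit of knowing the equations? Does it find the right ones?

The natural plan, to estimate the equations and then regress, meets an obstacle: solution sets jump. On $\mathbb R^3$, the system
$$\partial_1f=0,\qquad \partial_2f=\theta x_1f$$
is solved by every function of $x_3$ when $\theta=0$, and only by zero when $\theta\neq0$. LODE-GP covariance functions also jump where controllability is lost (Example 1). A search therefore ranges over a continuum of priors with no useful continuity. It might overfit by tuning the equations to the noise.

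We show that it does not, for ODEs and for Partial Differential Equations (PDEs) with polynomial coefficients. The key is a bound on the metric entropy of the solutions of *all* systems of a given combinatorial shape taken together. For a system of type $\delta$, the moments of order at most $N$ of its solutions lie in a space of dimension $O(N^\delta)$. This space depends discontinuously on the coefficients, but it is a limit of rational expressions of degree polynomial in $N$. Hence only polynomially many essentially different spaces occur.

The results are the following.

1. An oracle inequality holds for kernel search over arbitrary families of constrained GPs, including LODE-GPs with unknown parameters (Theorem 1).
2. One search adapts to all linear systems with polynomial coefficients at once (Corollary 1). Ignorance of the equations costs a constant factor in minimax risk when $\delta\ge1$, and can cost exactly a factor $\log n$ when $\delta=0$ (Theorem 2).
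3. A search of bounded complexity recovers the complete system of equations of the signal (Theorem 3). Some bound is necessary (Proposition 1).

## 2 Related Work

Exact GP priors exist for controllable systems [3], for constant coefficient ODEs [1] and for constant coefficient PDEs [4]. Ghost tasking [5] treats further systems with variable coefficients. Parameters are learned through the marginal likelihood in [1, 5, 6, 7]. We know of no earlier convergence rate for a search over unknown systems.

Closest to our rates is the theory of regression under a *given* differential operator. Doumèche, Bach, Biau and Boyer [8] formulate it as a kernel method. Doumèche [9] proves minimax rates for constant coefficient equations, where the Sobolev rate in dimension $d-1$ appears in the elliptic case. Approximate laws are studied further in [10].

Adaptation to unknown structure is classical for additive, projection pursuit and composite models [11, 12, 13]. The first two are special cases of small differential type (Example 3). Equation discovery from weak forms [14] estimates coefficients within a fixed library of terms. The target of Theorem 3 is a version of Willems' most powerful unfalsified model [15].

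Our proofs use several known ideas. The dimension count in Appendix B adapts the argument behind creative telescoping [16, 17], extended to positive dimension by Chyzak, Kauers and Salvy [18]. Complex powers of a polynomial as cutoffs go back to Bernstein [19]. Counting sign patterns to control parametrized families is due to Warren [20]. The statistical step follows the model selection method of Birgé and Massart [21].

## 3 Background

### 3.1 Gaussian Processes

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose boundary lies in the zero set of a nonzero polynomial $b$. Intervals, boxes and balls qualify. Functions take values in $\mathbb R^\ell$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|f\|_s^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|^2$ for the norm of $H^s$, with $s$ an integer.

Let $\mathcal P_N$ be the polynomials of degree at most $N$, and $\Pi_N$ the $L^2$ projection onto $\mathcal P_N^\ell$. Extension to a cube and Jackson's theorem give
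$$\|f-\Pi_Nf\|\le C_sN^{-s}\|f\|_s\qquad(N\ge1).\tag{1}$$

The data are
$$Y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
with known $\sigma>0$ and independent standard normal $\xi_i\in\mathbb R^\ell$. The points are quasi-uniform: their fill distance in $\Omega$ and their separation are both of order $n^{-1/d}$. Put $|h|_X^2=\sum_i|h(x_i)|^2$. The standard sampling inequalities [22] state that, for $n\ge n_0$ and all $h\in H^d$,
$$\|h\|^2\le C\big(n^{-1}|h|_X^2+n^{-2}\|h\|_d^2\big),\qquad |h|_X^2\le C\big(n\|h\|^2+n^{-1}\|h\|_d^2\big).\tag{2}$$
We call $\Omega$, $\ell$, $\sigma$ and the design constants *the setting*.

A covariance function $k$ has a reproducing kernel Hilbert space $\mathcal H_k$, with norm $\|\cdot\|_{(k)}$, and a kernel matrix $K$ of size $n\ell$. Under the prior $\mathcal{GP}(0,\sigma^2k/\tau)$, the marginal likelihood $p(Y)$ satisfies
$$-2\sigma^2\log p(Y)=\min_{h\in\mathcal H_k}\big(|Y-h|_X^2+\tau\|h\|_{(k)}^2\big)+\sigma^2\log\det(I+K/\tau)+\text{const}.\tag{3}$$
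The constant does not depend on $k$ or $\tau$, and the minimizer is the posterior mean.

### 3.2 Triangular systems and differential type

Let $\mathcal D=\mathbb R[x]\langle\partial\rangle$ and $\mathcal D_{\rm rat}=\mathbb R(x)\langle\partial\rangle$ be the rings of differential operators with polynomial and rational coefficients. A *system* is a matrix $A$ over $\mathcal D$ with $\ell$ columns. Its *solutions* are the $f\in L^2(\Omega)$ with $Af=0$ as distributions. Its *consequences* are the left $\mathcal D$-linear combinations of its rows.

The following replaces the Smith normal form. A *symbol* is a row $v=\partial^\alpha e_i$, acting by $v(f)=\partial^\alpha f_i$. Order the symbols lexicographically by $(|\alpha|,\alpha_1,\dots,\alpha_d,i)$. A *shape* $T=(\Lambda,e)$ consists of a finite set $\Lambda$ of symbols, called *leaders*, and an integer $e\ge2\deg b$. A *triangular system* of shape $T$ has the rows
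$$\rho\,v-\sum_{w<v}a_{vw}\,w\qquad(v\in\Lambda),\tag{4}$$
where $\rho,a_{vw}\in\mathcal P_e$, and $\rho$ is nonzero, nonnegative and zero on $\partial\Omega$. The coefficients of these polynomials form a vector $\theta\in\mathbb R^p$, with $p$ depending on $T$. No integrability conditions are imposed. A system *has shape* $T$ if its consequences include a triangular system of shape $T$.

A symbol is *parametric* if it is not a derivative $\partial^\gamma v$, $|\gamma|\ge0$, of a leader $v$. Let $\omega_T(N)$ count the parametric symbols of order at most $N$. For large $N$ this is a polynomial, the *Kolchin polynomial*. Its degree $\delta_T\le d$ is the *type* of $T$; the zero polynomial has type $0$.

For $f\in L^2(\Omega)$, let $\operatorname{Ann}f$ be the module of all $P\in\mathcal D^{1\times\ell}$ with $Pf=0$. Let $\omega_f(N)$ be the $\mathbb R(x)$-dimension of the operators of order at most $N$ modulo $\mathcal D_{\rm rat}\operatorname{Ann}f$. Its degree $\delta(f)$ is the *differential type* of $f$ [23]. Informally, it is the number of variables in the free functions that the equations of $f$ leave undetermined.

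Every $f$ solves a triangular system with $\omega_T=\omega_f$. To see this, take a monic Gröbner basis of $\mathcal D_{\rm rat}\operatorname{Ann}f$. Choose a polynomial $\rho_0$ that moves all its elements into $\operatorname{Ann}f$, and multiply them by $\rho=(\rho_0b)^2$.

**Example 1.** The bipendulum of [1] is $l_if_i''+g_0f_i=u$ for $i=1,2$. For all lengths $l_i>0$ it has the same shape, with leaders $\partial^2e_1,\partial^2e_2$, Kolchin polynomial $N+5$ and type $1$. For $l_1\ne l_2$, the LODE-GP is, up to scale, the pushforward of a scalar GP by
$$\big(l_2\partial^2+g_0,\ \ l_1\partial^2+g_0,\ \ (l_1\partial^2+g_0)(l_2\partial^2+g_0)\big)^T.$$
As $l_2\to l_1$ this forces $f_1=f_2$, although the limiting system allows $f_1-f_2$ to oscillate. So the shape stays fixed while the LODE-GP construction jumps.

## 4 Searching for a GP among differential equations

A *kernel class* of shape $T$ and smoothness $s\ge d$ is any nonempty set of pairs $(A,k)$ such that

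- $A$ has shape $T$;
- every $h\in\mathcal H_k$ solves $A$ and satisfies $\|h\|_s\le\|h\|_{(k)}$.

Nothing is assumed about how $k$ depends on $A$.

**Example 2.** The solutions of $A$ in $H^s$ form a closed subspace. Let $k_A^s$ be its reproducing kernel. The associated GP is a Sobolev prior conditioned on $Af=0$, and its realizations solve $A$. The *full class* consists of all $(A,k_A^s)$ with $A$ of shape $T$. Suitably rescaled LODE-GP covariance functions, with arbitrary physical parameters and lengthscales, give other kernel classes.

Take a finite or countable list $\mathcal K_1,\mathcal K_2,\dots$ of kernel classes, with shapes $T_j$, types $\delta_j$ and smoothness $s_j$. Put
$$\tau_j=n^{\delta_j/(2s_j+\delta_j)}\quad\text{if }\delta_j\ge1,\qquad\tau_j=1+\log n\quad\text{if }\delta_j=0.$$
Let $p_{j,k}$ be the marginal likelihood of $\mathcal{GP}(0,\sigma^2k/\tau_j)$. *Kernel search* with penalties $\kappa_j$ picks $\hat\jmath$ and $(\hat A,\hat k)\in\mathcal K_{\hat\jmath}$ that minimize
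$$-2\sigma^2\log p_{j,k}(Y)+\kappa_j\tau_j$$
up to an additive error $1$. It returns the posterior mean $\hat f$, an exact solution of $\hat A$. If the choice is not measurable, read expectations as outer expectations. With a single class the penalty is irrelevant, and the search maximizes the marginal likelihood over the unknown coefficients.

**Theorem 1 (Kernel search).** *There are constants $\kappa_j^0$, depending only on $j,T_j,s_j$ and the setting, such that the following holds whenever $\kappa_j\ge\kappa_j^0$ for all $j$. For all $n\ge n_0$, $f\in H^d$, $j$, $(A,k)\in\mathcal K_j$ and $g\in\mathcal H_k$,*
$$\mathbb E\|\hat f-f\|^2\le C\Big(\|f-g\|^2+\big(\kappa_j+\|g\|_{(k)}^2\big)\frac{\tau_j}{n}+\frac{\|f\|_d^2}{n^2}\Big).$$
*The constant $C$ depends only on the setting.*

The signal need not satisfy any listed equation exactly. The proof rests on a lemma about the set
$$F(T,s)=\{f:\ \|f\|_s\le1,\ f\text{ solves some triangular system of shape }T\}.$$
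Appendices A–C prove it.

**Lemma 1.** *Let $T$ have type $\delta$ and let $s\ge1$. There is a constant $C$, independent of the coefficients $\theta$, with the following properties.*

*(a) For each triangular system of shape $T$ and each $N\ge1$, the projections $\Pi_Nf$ of its solutions form a space of dimension at most $CN^\delta$.*

*(b) For $0<\varepsilon\le1$, the logarithm of the number of $L^2$ balls of radius $\varepsilon$ needed to cover $F(T,s)$ is at most $C\varepsilon^{-\delta/s}$ if $\delta\ge1$, and at most $C\log(2/\varepsilon)$ if $\delta=0$.*

**Proof of Theorem 1.** In Steps 1 and 2 we fix a class, drop the index $j$, and let constants depend on $T$ and $s$. Note that $\tau\ge1$, and that $n/\tau=\tau^{2s/\delta}$ when $\delta\ge1$.

*Step 1: the determinant.* We show that
$$\sigma^2\log\det(I+K/\tau)\le c'\tau\qquad\text{for all }(A,k)\text{ in the class}.\tag{5}$$
The nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $K$ are those of the form $|h|_X^2$ on $\mathcal H_k$. By (2) they are at most $Cn$.

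If $\delta=0$, Lemma 1(a) and the density of polynomials give $\dim\mathcal H_k\le C$, and (5) follows.

If $\delta\ge1$, the condition $\Pi_Nh=0$ defines a subspace of codimension at most $CN^\delta$. On it, (1) and (2) give $|h|_X^2\le C(nN^{-2s}+n^{-1})\|h\|_{(k)}^2$. By the min-max principle, $\mu_i\le C(ni^{-2s/\delta}+n^{-1})$. Since $2s/\delta>1$,
$$\sum_{i\le n\ell}\log(1+\mu_i/\tau)\le C\ell+\tau\int_0^\infty\log(1+Ct^{-2s/\delta})\,dt\le C\tau .$$

*Step 2: the noise.* Identify functions with their values on the design, and define
$$U=\sup_{(A,k)}\ \sup_{h\in\mathcal H_k}\frac{\langle\xi,h-f\rangle_+}{\Delta(h)},\qquad\Delta(h)^2=|h-f|_X^2+\tau\|h\|_{(k)}^2,$$
with $0/0=0$. This is a $1$-Lipschitz function of $\xi$. We show that
$$\mathbb EU\le c\sqrt\tau,\qquad\text{with }c\text{ independent of }f\text{ and }n.\tag{6}$$

Let $Q$ be the orthogonal projection of $\mathbb R^{n\ell}$ onto the orthogonal complement of $f$. The vector $(h-f)/\Delta(h)$ has length at most $1$, so its component along $f$ contributes at most $1$ to $\mathbb EU$. Its other component is $Qh/\Delta(h)$. This lies in
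$$S=\big\{Qu:\ u\in\tau^{-1/2}F(T,s),\ |Qu|\le1\big\}.$$
Write $\mathcal N(S,t)$ for the covering number of $S$ at radius $t$. For every $\eta>0$, Dudley's chaining bound [24] gives
$$\mathbb E\sup_{y\in S}\langle\xi,y\rangle\le C\Big(\eta\sqrt{n\ell}+\int_{\min(\eta,1)}^1\sqrt{\log\mathcal N(S,t)}\,dt\Big).$$

By (2), two elements of $F(T,s)$ at $L^2$ distance at most $\varepsilon$, where $\varepsilon\ge1/n$, are within $C_1\sqrt n\,\varepsilon$ in the norm $|\cdot|_X$. Take $\eta=C_1/\sqrt{n\tau}$. For $\eta\le t\le1$, apply Lemma 1(b) with $\varepsilon$ a constant multiple of $t\sqrt{\tau/n}$. In both cases $\delta\ge1$ and $\delta=0$ it gives
$$\log\mathcal N(S,t)\le C\tau\,t^{-\delta/s}.$$
Since $\delta\le s$, the integral is at most $C\sqrt\tau$. This proves (6).

*Step 3: comparing classes.* Restore the index and put
$$\kappa_j^0=\max\{4\sigma^2(c_j^2+j),\,c_j',\,1\},\qquad Z=4\sigma^2\sum_j\big((U_j-c_j\sqrt{\tau_j})_+^2-j\big)_+ .$$
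Gaussian concentration [24] and (6) give $\mathbb P\big((U_j-c_j\sqrt{\tau_j})_+^2>t\big)\le e^{-t/2}$. Hence $\mathbb EZ\le13\sigma^2$. Moreover, for all $j$ simultaneously,
$$2\sigma^2U_j^2\le\kappa_j^0\tau_j+Z.$$

The determinant term in (3) is nonnegative. So the definition of the search and (5) yield
$$|Y-\hat f|_X^2+\tau_{\hat\jmath}\|\hat f\|_{(\hat k)}^2+\kappa_{\hat\jmath}\tau_{\hat\jmath}\le|Y-g|_X^2+\big(\|g\|_{(k)}^2+2\kappa_j\big)\tau_j+1 .$$
Insert $Y=f+\sigma\xi$ and use
$$2\sigma\langle\xi,\hat f-f\rangle\le2\sigma U_{\hat\jmath}\Delta(\hat f)\le2\sigma^2U_{\hat\jmath}^2+\tfrac12\Delta(\hat f)^2.$$
We obtain
$$\tfrac12\Delta(\hat f)^2+(\kappa_{\hat\jmath}-\kappa_{\hat\jmath}^0)\tau_{\hat\jmath}\le|g-f|_X^2+\big(\|g\|_{(k)}^2+2\kappa_j\big)\tau_j+1+Z-2\sigma\langle\xi,g-f\rangle.\tag{7}$$
The last term has mean zero. Since $\|\hat f\|_d\le\|\hat f\|_{(\hat k)}$, the two inequalities in (2) give
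$$\|\hat f-f\|^2\le\frac Cn\Delta(\hat f)^2+\frac C{n^2}\|f\|_d^2,\qquad|g-f|_X^2\le Cn\|g-f\|^2+\frac Cn\big(\|g\|_{(k)}^2+\|f\|_d^2\big).$$
Taking expectations in (7) completes the proof. ∎

There are only countably many pairs $(T,s)$. The *universal search* lists the full classes of all of them. Taking $g=f$ in Theorem 1 gives the following.

**Corollary 1.** *For every $s\ge d$ and every $f\in H^s$, the universal search satisfies*
$$\mathbb E\|\hat f-f\|^2=\begin{cases}O\big(n^{-2s/(2s+\delta(f))}\big)&\text{if }\delta(f)\ge1,\\[2pt]O(\log n/n)&\text{if }\delta(f)=0.\end{cases}$$
*With $\delta_T$ in place of $\delta(f)$, the bound is uniform on each $F(T,s)$.*

**Example 3.** The same estimator covers all of the following signals in $H^s$, without being told which case applies.

- Solutions of any unknown nonzero scalar linear PDE with polynomial coefficients have type at most $d-1$.
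- Functions $h(q_1(x),\dots,q_r(x))$, with $h\in C^1$ and unknown polynomials $q_i$, have type at most $r$. They are annihilated by the polynomial vector fields tangent to the fibres of $q$. This includes multi-index models.
- The type of a sum is at most the largest type of its summands, because $\omega_{f+g}\le\omega_f+\omega_g$. So additive and projection pursuit models with finitely many terms have type at most $1$.
- For $d=1$, a trajectory of an unknown autonomous system has type $0$, and is learned at rate $\log n/n$.

## 5 Evaluating the search

### 5.1 Rates

**Theorem 2.** *Let $s\ge d$. For every shape $T$ of type $\delta\ge1$, the minimax mean squared error over $F(T,s)$ has exact order $n^{-2s/(2s+\delta)}$. The lower bound already holds for one known system of shape $T$. There are shapes of type $0$ for which the exact order is $\log n/n$.*

**Proof.** Corollary 1 gives the upper bounds. The lower bounds are classical constructions [25].

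Let $\delta\ge1$ and take the system $b^2v(f)=0$, $v\in\Lambda$. By the combinatorial description of the dimension of a monomial ideal, there are a channel $i$ and a set $J$ of $\delta$ coordinates such that every leader of channel $i$ differentiates in some coordinate outside $J$. Hence every function $h(x_J)e_i$ is a solution.

Put $N=\lceil n^{1/(2s+\delta)}\rceil$. Choose on the order of $N^\delta$ disjointly supported bumps $\psi_m(x)=\psi(Nx_J-y_m)$, lying over a cube contained in $\Omega$. Then $\|\psi_m\|^2\asymp N^{-\delta}$. For small $c$, all sums $cN^{-s}\sum_m\pm\psi_me_i$ lie in $F(T,s)$. By (2), changing one sign gives Kullback–Leibler divergence at most $CnN^{-2s-\delta}\le C$. Assouad's lemma gives a risk of order at least $N^{-2s}$.

For type $0$, take $\ell=1$ and the leaders $\partial_1^2,\partial_2,\dots,\partial_d$. Consider $a\sin(mx_1)$ with $a^2=c\log n/n$, where $m\le n^{1/(4s)}$ runs through the positive multiples of a large fixed integer. For large $n$ these functions lie in $F(T,s)$. By the Riemann–Lebesgue lemma, their mutual distances are at least a constant times $a$. Their divergence from the zero signal is at most $c\log n/(2\sigma^2)$. For small $c$, Fano's lemma gives a risk of order at least $a^2$. ∎

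A known system of type $0$ has a finite-dimensional solution space, and hence risk $O(1/n)$. So the logarithm is the price of the search.

### 5.2 Equations of bounded complexity

Write $\omega\prec\omega'$ if $\omega(N)<\omega'(N)$ for all large $N$. For an operator $P$, let $|P|$ be the Euclidean norm of its coefficients.

**Theorem 3 (Discovery).** *Let the list be finite, with a common smoothness $s$, and let $R>0$. The penalties $\kappa_j\ge\kappa_j^0$ can be chosen so that the following holds. Suppose that $f\in\mathcal H_k$ and $\|f\|_{(k)}\le R$ for some $(A,k)\in\mathcal K_{j_0}$, where $T_{j_0}$ has the same Kolchin polynomial as $f$. Then there are $N$, $D$ and $C_f$ such that, with probability tending to one:*

*(a) The selected shape has the same Kolchin polynomial as $f$.*

*(b) Let $\hat V$ be the space of consequences of $\hat A$ of order at most $N$ and coefficient degree at most $D$. There is an injective linear map $P\mapsto P'$ from $\hat V$ to $\operatorname{Ann}f$ with*
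$$|P-P'|\le C_f\|\hat f-f\|\,|P|,$$
*whose image generates $\mathcal D_{\rm rat}\operatorname{Ann}f$ over $\mathcal D_{\rm rat}$.*

*The numbers $N$ and $D$ can be taken arbitrarily large.*

Thus the selected equations are close to true ones, and no true equation is missing.

**Proof.** Choose the penalties recursively so that
$$\kappa_j\ge\kappa_j^0+2\kappa_i+R^2+1\qquad\text{whenever }\omega_{T_i}\prec\omega_{T_j}.$$
Suppose that $\omega_{T_{j_0}}\prec\omega_{T_{\hat\jmath}}$. For large $n$ we then have $\tau_{\hat\jmath}\ge\tau_{j_0}$, and (7) with $g=f$ gives $\tau_{j_0}\le1+Z$. This event has probability tending to zero.

Fix $N$ so large that three conditions hold:

- $\omega_f$ and all $\omega_{T_j}$ agree with their polynomials at $N$;
- their order under $\prec$ is already realized at $N$;
- $\mathcal D_{\rm rat}\operatorname{Ann}f$ is generated in order at most $N$.

Let $M=\ell\binom{N+d}{d}$ and $r_j=M-\omega_{T_j}(N)$.

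Lemma 2 in Appendix A gives one consequence of $\hat A$ for each of the $r_{\hat\jmath}$ nonparametric symbols of order at most $N$. Their coefficient degrees are bounded by a number $D_0$ depending only on $N$ and the list. They are independent over $\mathbb R(x)$, because each contains exactly one nonparametric symbol. Multiplying them by monomials shows that, for every sufficiently large fixed $D$,
$$\dim\hat V\ge r_{\hat\jmath}\binom{D-D_0+d}{d}>(r_{\hat\jmath}-1)\binom{D+d}{d}.\tag{8}$$

Let $V$ be the finite-dimensional space of all operators of order at most $N$ and degree at most $D$. The map $P\mapsto Pf\in H^{-N}(\Omega)$ on $V$ has kernel $V_0=V\cap\operatorname{Ann}f$. Let $P'$ be the orthogonal projection of $P$ onto $V_0$. Every $P\in\hat V$ annihilates $\hat f$, so
$$|P-P'|\le C\|Pf\|_{H^{-N}}=C\|P(f-\hat f)\|_{H^{-N}}\le C_f\|f-\hat f\|\,|P|.$$
By Theorem 1, $C_f\|f-\hat f\|<1$ with probability tending to one. On this event the projection is injective on $\hat V$.

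A space of polynomial vectors of degree at most $D$ and of rank $r$ over $\mathbb R(x)$ has real dimension at most $r\binom{D+d}d$, since it projects injectively onto $r$ suitable coordinates. By (8), the image of $\hat V$ therefore has rank at least $r_{\hat\jmath}$. This image lies in the part of $\mathcal D_{\rm rat}\operatorname{Ann}f$ of order at most $N$, which has rank $M-\omega_f(N)$. Hence $\omega_f(N)\le\omega_{T_{\hat\jmath}}(N)$.

Together with the first paragraph, this proves (a). The two ranks then agree, so the image spans that whole part over $\mathbb R(x)$. This proves (b). ∎

### 5.3 Equations of unbounded complexity

Corollary 1 cannot be obtained by first estimating the type consistently. The argument below is the usual topological obstruction to consistent testing; compare [26].

**Proposition 1.** *Let $s\ge d$. No estimator converges in probability to $\delta(f)$ for every $f\in H^s$.*

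**Proof.** Suppose $\hat\delta_n$ does. The functions $f\mapsto\mathbb P_f(\hat\delta_n=0)$ are continuous on $H^s$ and converge pointwise to the indicator of $G=\{f:\delta(f)=0\}$. By Baire's theorem, this indicator has a point of continuity.

The set $G$ is dense, because it contains the polynomials. It is also the countable union of the cones over the sets $F(T,s)$ with $\delta_T=0$. Each cone is nowhere dense. Otherwise Lemma 1(b) would bound the $L^2$ entropy of an $H^s$ ball by $C\log(2/\varepsilon)$, which is impossible in infinite dimension. So the complement of $G$ is dense too, and the indicator is nowhere continuous, a contradiction. ∎

## 6 Conclusion

Searching over GPs constrained by unknown linear differential equations attains the rate given by the differential type of the signal. This holds at singular points of the equations, and across parameter values where controllability or solvability changes. With bounded complexity the search also identifies the equations, as proposed in [1].

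The results concern a global optimizer of the criterion, and we give no efficient algorithm for finding it. They assume a known noise level, prescribed signal variances and integer smoothness $s\ge d$. The penalty constants are not optimized. Some restriction on the coefficients is unavoidable, since every smooth positive function solves a first order system of type $0$ with smooth coefficients.

## Appendices

Fix a shape $T=(\Lambda,e)$ of type $\delta$. Constants may depend on $T$, $s$ and $\Omega$, but never on $\theta$ or $N$.

### A Reduction to parametric symbols

Choose an integer $B$ larger than $\ell$ and than the order of every leader. Define
$$\operatorname{wt}(\partial^\alpha e_i)=B^{d+1}|\alpha|+\sum_{k=1}^dB^{d+1-k}\alpha_k+i.$$
For orders below $B$, this is the number with base-$B$ digits $(|\alpha|,\alpha_1,\dots,\alpha_d,i)$. So $w<v\in\Lambda$ implies $\operatorname{wt}w<\operatorname{wt}v$. Applying $\partial^\gamma$ adds to the weight an amount that is linear in $\gamma$ and at least $|\gamma|$. Symbols of order at most $N$ have weight at most $c_TN$, for an integer $c_T$ and all $N\ge1$.

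**Lemma 2.** *For every symbol $v$ there are polynomials $c_{vw}(x,\theta)$, of degree at most $e\operatorname{wt}v$ in $x$ and at most $\operatorname{wt}v$ in $\theta$, such that*
$$\rho^{\operatorname{wt}v}v-\sum_{w\le v,\ w\text{ parametric}}c_{vw}\,w$$
*is a consequence of the triangular system with coefficients $\theta$.*

**Proof.** We use induction on $\operatorname{wt}v$. If $v$ is parametric, take $c_{vv}=\rho^{\operatorname{wt}v}$.

Otherwise fix a representation $v=\partial^\gamma v_0$ with $v_0\in\Lambda$. Since $\operatorname{wt}v\ge|\gamma|+1$, the operator $\rho^{\operatorname{wt}v}\partial^\gamma\rho^{-1}$ has polynomial coefficients. Apply it to the row (4) of $v_0$. Modulo consequences, this gives
$$\rho^{\operatorname{wt}v}v\equiv\sum_{w<v_0}\sum_{\beta\le\gamma}\binom\gamma\beta\rho^{\operatorname{wt}v}\,\partial^\beta(a_{v_0w}/\rho)\;\partial^{\gamma-\beta}w .$$
Each symbol $w'=\partial^{\gamma-\beta}w$ satisfies $w'<v$ and $t:=\operatorname{wt}v-\operatorname{wt}w'\ge|\beta|+1$. Hence $\rho^t\partial^\beta(a_{v_0w}/\rho)$ is a polynomial of degree at most $et$ in $x$ and at most $t$ in $\theta$. Apply the induction hypothesis to the remaining factor $\rho^{\operatorname{wt}w'}w'$. ∎

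### B Proof of Lemma 1(a)

Let $f$ solve the triangular system with coefficients $\theta$. The open set $\Omega_+=\{x\in\Omega:\rho(x)>0\}$ has full measure in $\Omega$. Put $m=(c_T+1)N$.

Consider the indices $\mu=(k,\alpha)$ with $0\le k\le N$ and $|\alpha|\le N$. Order them first by $k$, then by $|\alpha|$, breaking ties arbitrarily. For $q\in\mathcal P_N^\ell$ and real $z$, the Leibniz rule and Lemma 2 give, as distributions on $\Omega_+$,
$$z^k\partial^\alpha\big(\rho^z\,q\cdot f\big)=\rho^{z-m}\sum_w(L_\mu q)_w(x,z)\;w(f).\tag{9}$$
Here $w$ runs over the parametric symbols of order at most $N$. The polynomial $(L_\mu q)_w$ is linear in $q$ and independent of $f$. It has degree at most $N+em$ in $x$, at most $2N$ in $z$, and at most $m$ in $\theta$.

So the $L_\mu=L_\mu(\theta)$ are linear maps from $\mathcal P_N^\ell$ into one space $\mathcal Y$ of dimension
$$\omega_T(N)\,(2N+1)\binom{N+em+d}{d}.$$
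There are $(N+1)\binom{N+d}d$ indices. Thus $\dim\mathcal Y$ is at most $CN^\delta$ times the number of indices.

Define
$$R_\mu(\theta)=\Big\{q\in\mathcal P_N^\ell:\ L_\mu q\in\sum_{\nu>\mu}\operatorname{im}L_\nu\Big\}.$$
Its codimension is $\dim\sum_{\nu\ge\mu}\operatorname{im}L_\nu-\dim\sum_{\nu>\mu}\operatorname{im}L_\nu$. These differences telescope to at most $\dim\mathcal Y$. Therefore
$$\operatorname{codim}R_\mu(\theta)\le CN^\delta\qquad\text{for some }\mu\text{ depending only on }\theta\text{ and }N.\tag{10}$$

It remains to prove that, for every $\mu$,
$$\int_\Omega q\cdot f=0\qquad\text{for all }q\in R_\mu(\theta).\tag{11}$$
Let $\mu=(k_0,\alpha_0)$ and $q\in R_\mu(\theta)$. There are $q_\nu$ with $q_\mu=q$ and $\sum_{\nu\ge\mu}L_\nu q_\nu=0$. By (9),
$$\sum_{(k,\alpha)\ge\mu}z^k\partial^\alpha\big(\rho^z\,q_{k,\alpha}\cdot f\big)=0\qquad\text{on }\Omega_+.$$

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Since $\rho$ vanishes on $\partial\Omega$, the restriction of $x^{\alpha_0}\chi(\rho/\varepsilon)$ to $\Omega$ is a test function on $\Omega_+$. Derivatives of $\chi(\rho/\varepsilon)$ of order $1\le i\le N$ are $O(\varepsilon^{-i})$ and vanish where $\rho>2\varepsilon$. For $z>N$, their contribution to the pairing tends to zero with $\varepsilon$. Hence
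$$\sum_{(k,\alpha)\ge\mu}(-1)^{|\alpha|}z^k\int_{\Omega_+}\rho^z\,(q_{k,\alpha}\cdot f)\,\partial^\alpha x^{\alpha_0}\,dx=0\qquad(z>N).$$

The left side is holomorphic for $\operatorname{Re}z>0$, so it vanishes for all $z>0$. Divide by $z^{k_0}$ and let $z\downarrow0$. By dominated convergence, only the terms with $k=k_0$ remain. These have $|\alpha|\ge|\alpha_0|$, so $\partial^\alpha x^{\alpha_0}=0$ unless $\alpha=\alpha_0$. The surviving term is $\pm\alpha_0!\int_\Omega q\cdot f$, which proves (11).

By (11), $\Pi_Nf$ lies in the orthogonal complement $R_\mu(\theta)^\perp$ within $\mathcal P_N^\ell$. Together with (10), this proves Lemma 1(a). ∎

### C Proof of Lemma 1(b)

We use the following bound [20]. Any $M\ge r$ real polynomials of degree at most $D$ in $r$ variables realize at most $(CDM/r)^r$ sign patterns in $\{-1,0,1\}^M$, with $C$ absolute.

**Lemma 3.** *For each $N\ge2$ there is a family of at most $N^C$ subspaces of $L^2(\Omega)$, each of dimension at most $CN^\delta$, such that every $f\in F(T,s)$ is within $CN^{-s}$ of one of them.*

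**Proof.** Use an $L^2$-orthonormal basis of $\mathcal P_N^\ell$, of size $M_0\le N^C$, and the monomial basis of $\mathcal Y$. Fix $\mu$ and put $G=\sum_{\nu>\mu}L_\nu L_\nu^T$. The image of $G$ is $\sum_{\nu>\mu}\operatorname{im}L_\nu$. For $t,t'>0$ define
$$E_\mu(\theta,t,t')=I-t'\Big(t'I+t\,L_\mu^T(tI+G)^{-1}L_\mu\Big)^{-1}.$$
This matrix is symmetric with spectrum in $[0,1]$.

For a positive semidefinite matrix $H$, the matrix $t(tI+H)^{-1}$ tends to the orthogonal projection onto $\ker H$ as $t\downarrow0$. Apply this twice, letting first $t\downarrow0$ and then $t'\downarrow0$. The limit of $E_\mu$ is the orthogonal projection onto $R_\mu(\theta)^\perp$.

The sizes of the matrices $L_\nu$ and their degrees in $\theta$ are at most $N^C$. By Cramer's rule, each entry of $E_\mu$ is a quotient of polynomials of degree at most $N^C$ in the $p+2$ variables $(\theta,t,t')$. The denominators are positive for $t,t'>0$.

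Compare every entry with every multiple of $N^{-s}/M_0$ in $[-1,1]$. The outcomes are the signs of at most $N^C$ polynomials of degree at most $N^C$. Since $p$ is fixed, there are at most $N^C$ sign patterns, after enlarging $C$. Matrices with the same pattern differ by at most $N^{-s}/M_0$ in each entry, and hence by at most $N^{-s}$ in operator norm.

Taking closures, and then the union over all $\mu$, we cover all projections onto the spaces $R_\mu(\theta)^\perp$ by at most $N^C$ sets of diameter at most $N^{-s}$. From each set that contains an orthogonal projection whose rank satisfies the bound in (10), select one such projection. Their images form the required family.

Indeed, let $f\in F(T,s)$. By (10) and (11), $\Pi_Nf$ is fixed by a projection within $N^{-s}$ of a selected one. So $\Pi_Nf$ is within $N^{-s}$ of the corresponding image, and (1) finishes the proof. ∎

Suppose $\delta=0$. Take $N$ of order $\varepsilon^{-1/s}$, large enough that the distance in Lemma 3 is at most $\varepsilon/2$. There are at most $N^C$ subspaces, each of bounded dimension. Covering their unit balls at radius $\varepsilon/2$ gives at most $(2/\varepsilon)^C$ balls in total, as required.

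Suppose $\delta\ge1$. Let $C_0\ge1$ be the constant in Lemma 3 and put $\varepsilon_a=C_02^{-as}$. Let $\mathcal N_a$ be the covering number of $F(T,s)$ at radius $2\varepsilon_a$, so that $\mathcal N_0=1$.

Consider a ball of radius $2\varepsilon_{a-1}$ and a subspace of dimension $r$. Projecting the ball onto the subspace shows that its points within $\varepsilon_a$ of the subspace can be covered by $(1+2^{s+2})^r$ balls of radius $2\varepsilon_a$. Lemma 3 with $N=2^a$ therefore gives
$$\log\mathcal N_a\le\log\mathcal N_{a-1}+Ca+C2^{a\delta}.$$
Summing over $a$ yields $\log\mathcal N_a\le C2^{a\delta}\le C\varepsilon_a^{-\delta/s}$. This proves Lemma 1(b). ∎
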